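# Averaging Stochastic Heavy Ball Runs: The Min-Max Rate of Parallel Gradient Methods for Consistent Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** On consistent linear systems, the expected iterates of the stochastic heavy ball method converge at an accelerated rate, while a single run in general does not. We determine how much of this acceleration parallel computation can recover. We consider convex 1-smooth quadratic losses with a common zero, whose mean has smallest nonzero curvature at least $\lambda\le 1/4$. There are $N$ workers and $R$ rounds of communication, and each worker draws $K$ samples per round. In the worst case over all dimensions, the best relative error of any randomized stochastic gradient algorithm is, up to a constant factor, $\exp(-\Theta(R\rho))$, where
$$\rho=\min\big\{NK\lambda,\ \ K\lambda+\sqrt{K\lambda\log N},\ \ K\sqrt\lambda\big\}.$$
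The rate is attained with local heavy ball steps. For $R=1$, the plain average of independent runs attains it. We also find the sharp exponent when $\log N$ is proportional to $K$, $\lambda\to0$ and $\log R=o(K)$. In that regime the threshold for matching the Chebyshev iteration with exact gradients is $N=4^{K+o(K)}$.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E[f_{\mathbf Z}(x)],\qquad f_{\mathbf Z}(x):=\tfrac12(x-x_*)^\top\mathbf Z(x-x_*),\tag{1}$$
where $\mathbf Z$ is a random symmetric matrix with $0\preceq\mathbf Z\preceq\mathbf I$. Let $\mathcal P(\lambda)$ be the class of such problems, in all dimensions, for which the nonzero eigenvalues of $\mathbf W:=\mathbb E[\mathbf Z]$ are at least $\lambda$. **Throughout, $0<\lambda\le1/4$.**

The main example is the stochastic reformulation [2] of a consistent system $\mathbf Ax=b$. There $\mathbf Z=\mathbf A^\top\mathbf S(\mathbf S^\top\mathbf A\mathbf A^\top\mathbf S)^\dagger\mathbf S^\top\mathbf A$ is the projection defined by a random sketch $\mathbf S$. Loizou and Richtárik [1] studied the stochastic version of Polyak's heavy ball method [3] for this example:
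$$x_{k+1}=x_k-\omega\nabla f_{\mathbf Z_k}(x_k)+\beta(x_k-x_{k-1}),\qquad x_{-1}=x_0.\tag{SHB}$$
They proved that $\mathbb E[x_k]$ can be made to converge in $\mathcal O(\lambda^{-1/2}\log(1/\epsilon))$ iterations ("L1 convergence"). Their mean-square ("L2") rate is no better than that of stochastic gradient descent (SGD), which needs $\mathcal O(\lambda^{-1}\log(1/\epsilon))$ iterations.

The gap between the two statements is variance, and variance can be reduced by averaging independent runs. How many runs are needed, and how often must they be averaged? Could a different algorithm use the same resources better?

We answer these questions in the intermittent communication model [9, 10]. In each of $R$ rounds, each of $N$ workers draws $K$ independent copies of $\mathbf Z$, one after another. Before each draw the worker chooses at most $q$ points. It then receives $\nabla f_{\mathbf Z}$ at those points, and the sample is discarded. The points may be arbitrary measurable functions of:

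- shared randomness;
- everything received by any worker in earlier rounds;
- everything received so far by the same worker.

The output $\hat x$ is an arbitrary function of all of this information. The number $q$ is arbitrary but does not depend on $d$. The parameters $N,K,R,\lambda$ are known. The *min-max error* is
$$\mathcal E(N,K,R,\lambda):=\inf_{\text{algorithms}}\ \sup_{\mathcal P(\lambda),\ f(x_0)>0}\ \frac{\mathbb E[f(\hat x)]}{f(x_0)}.$$

### 1.1 Contributions

**From L1 to L2.** We bound the variance of SHB at accelerated parameters (Theorem 1). Averaging $N$ runs once, at the end, reaches relative error $\epsilon$ after
$$K=\mathcal O\left(\frac{\log(1/\epsilon)}{\sqrt\lambda}+\frac{\log^2(1/\epsilon)}{\lambda\log(N/\epsilon)}\right)\tag{2}$$
iterations. For $\epsilon$ below an absolute constant, no one-round algorithm in the model improves on (2) by more than a constant factor.

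**The min-max rate.** We determine $\mathcal E$ for all $N,K,R$, up to absolute constants in the exponent and prefactor (Theorem 2). No logarithmic factor is lost. The lower bound holds for adaptive, nonlinear, randomized algorithms, and already for the sketching problems of [1].

**The sharp number of workers.** We determine when $K$ local stochastic steps are worth $D$ exact gradient steps (Theorem 3). The threshold for $\log N$ is given by the binary entropy function, with an explicit additive error term.

### 1.2 Related Work

A single SHB run does not accelerate in general [4]. With minibatches it can [5, 6, 7]. Woodworth and Srebro [8] obtained the optimal minibatch rate under interpolation, which corresponds to the case $K=1$ here. Jain et al. [12] analyzed averages of independent SGD runs for least squares. Sharma et al. [13] study how many workers make a local method with outer Nesterov momentum mean-square stable, and find requirements that can grow exponentially in $K$.

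The closest min-max results assume uniformly bounded gradient variance. For general smooth convex objectives, the better of accelerated minibatch SGD and accelerated single-machine SGD is then optimal up to logarithms [10]. For quadratics, one round of communication is as good as full synchronization [11]. Neither conclusion holds for (1), whose noise is multiplicative. To our knowledge, its min-max rate with local steps was not known.

Several ingredients have antecedents.

- A logarithmic gain from unbiased estimation of Chebyshev polynomials is familiar from estimating the number of unseen species [14, 22]. Complex-analytic lower bounds for related estimation problems appear in [15].
- Ordered products of samples are used to estimate matrix moments in [16].
- Reductions from randomized algorithms to Krylov methods are known for exact, sequential matrix–vector products [17, 18, 19]. Section 3.4 gives one for parallel stochastic queries.
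- Solving a quadratic subproblem by one-shot averaging is used in [20]. Our server step is Nesterov's method, analyzed along the lines of [8, 21].

## 2 Convergence Results

Logarithms are natural, and $c,C$ denote positive absolute constants. Define
$$\rho_1:=\min\big\{K\lambda+\sqrt{K\lambda\log N},\ K\sqrt\lambda\big\},\qquad \rho:=\min\{NK\lambda,\ \rho_1\}.$$

### 2.1 Averaged runs: accelerated L2 convergence

**Theorem 1.** *Consider a problem in $\mathcal P(\lambda)$. Let $0<\omega\le1$ and $\beta=(1-\frac12\sqrt{\omega\lambda})^2$. The average $\bar x_k$ of $N$ independent SHB runs started at $x_0$ satisfies*
$$\mathbb E[f(\bar x_k)]\le3\beta^k\Big(1+\frac{(1+3\omega)^k}{N}\Big)f(x_0).$$
*In particular, for $\omega=\min\{1,\frac{\lambda}{36}+\frac{\log N}{3K}\}$ we have $\mathbb E[f(\bar x_K)]\le6e^{-\rho_1/14}f(x_0)$.*

**Remark 1.** The factor $\beta^k$ is the L1 rate of [1]. Solving $\rho_1\ge C\log(1/\epsilon)$ for $K$ gives (2). Momentum is essential. The mean of SGD with a stepsize in $(0,2)$ contracts by no more than $1-2\lambda$ per step along an eigenvector with eigenvalue $\lambda$, however many runs are averaged.

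### 2.2 Intermittent communication: min-max rate

**Theorem 2.** *For all positive integers $N,K,R$,*
$$e^{-7R\rho}\ \le\ \mathcal E(N,K,R,\lambda)\ \le\ Ce^{-cR\rho}.$$
*The upper bound is attained with $q\le2$ by a method whose local iterations are heavy ball steps. The lower bound holds even if $\mathbf A$ is orthogonal and $\mathbf S$ selects a random subset of its rows.*

For $R=1$, Theorems 1 and 2 show that (2) is optimal.

**Remark 2.** The three terms in $\rho$ correspond to three limits. The term $NK\lambda$ counts samples, and $K\sqrt\lambda$ is the rate with exact gradients. The middle term is the cost of not communicating. Accelerated minibatch SGD has rate $\min\{NK\lambda,\sqrt\lambda\}$ per round, and a single machine has rate $K\lambda$. When the middle term is the smallest and $K\lambda\le\log N$, the optimal rate exceeds these by factors of order $\sqrt{K\log N}$ and $\sqrt{\log N/(K\lambda)}$, respectively.

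**Remark 3.** As $\lambda\to0$, the fully accelerated rate $\rho=\Omega(K\sqrt\lambda)$ is attainable if and only if $N=\Omega(\lambda^{-1/2})$ and $K=\mathcal O(\log N)$. So $N$ workers can keep the L1 rate of [1] while communicating only every $\log N$ steps, and no algorithm can wait longer by more than a constant factor. With a single round, that rate requires $\exp(\Omega(\lambda^{-1/2}))$ workers.

**Remark 4.** The lower bound is a worst case over dimensions, and our proof gives no polynomial bound on $d$. It uses sketches with many columns and gradient access only. It does not apply to algorithms that read the sketched rows and pool them.

### 2.3 Number of workers: sharp threshold

Let
$$\psi_\lambda:=\log\frac{1+\sqrt\lambda}{1-\sqrt\lambda}.$$
The Chebyshev iteration with $n$ exact gradients has worst-case relative error $\cosh^{-2}(n\psi_\lambda)$, which lies between $e^{-2n\psi_\lambda}$ and $4e^{-2n\psi_\lambda}$. For $u\in[0,1]$ let
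$$I(u):=\sup_{t\ge0}\,(ut-\log\cosh t)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u).$$

**Theorem 3.**

*(i) Suppose that $K\sqrt{8\lambda}\le D<K$ and $\log N\le2K\,I(D/K)$, or that $D=K$. Then $\mathcal E\ge e^{-2DR\psi_\lambda}$.*

*(ii) Suppose that $D\in\{1,\dots,K\}$ and*
$$\log N\ge2K\,I(D/K)+2D\psi_\lambda+\log\big(32R^3(K+1)^4\big).$$
*Then $\mathcal E\le2\cosh^{-2}(DR\psi_\lambda)$. This is attained with $q\le K+1$.*

**Corollary.** *Let $K\to\infty$, $\lambda\to0$, $(\log N)/K\to\kappa\in(0,\infty)$, $\log R=o(K)$ and $RK\sqrt\lambda\to\infty$. Then*
$$-\log\mathcal E=(4u+o(1))\,RK\sqrt\lambda,\qquad\text{where } I(u)=\min\{\kappa/2,\ \log2\}.$$

To see this, apply (ii) with $D/K$ slightly below $u$. Apply (i) with $D/K$ slightly above $u$, or with $D=K$ if $u=1$. Finally use $\psi_\lambda\sim2\sqrt\lambda$.

**Remark 5.** We have $u=1$ exactly when $\kappa\ge\log4$, which gives the threshold $4^{K+o(K)}$. Since $I(u)\sim u^2/2$, for small $\kappa$ a round is worth about $\sqrt{K\log N}$ exact gradients. The method in (ii) is not SHB. We prove optimality of the heavy ball methods only up to constants in the exponent.

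## 3 Proofs

Write $\|v\|_{\mathbf M}^2=v^\top\mathbf Mv$. For the upper bounds, take $x_*$ to be the minimizer nearest to $x_0$. Almost surely $\mathrm{Range}(\mathbf Z)\subseteq\mathrm{Range}(\mathbf W)$, so all errors stay in $\mathrm{Range}(\mathbf W)$. We may therefore assume $\lambda\mathbf I\preceq\mathbf W\preceq\mathbf I$. Since $\mathbf Z^2\preceq\mathbf Z$,
$$\mathbb E\|(\mathbf Z-\mathbf W)v\|^2\le\|v\|_{\mathbf W}^2.\tag{3}$$

### 3.1 Proof of Theorem 1

For $p\in[\lambda,1]$ and $a=\omega p$, let $u_k(p)$ and $\gamma_k(p)$ solve
$$w_{k+1}=(1+\beta-a)w_k-\beta w_{k-1},$$
with $u_{-1}=u_0=1$ and $\gamma_{-1}=0$, $\gamma_0=1$.

**Lemma 1.** *Let $0<\omega\le1$, and let $\beta=(1-\frac12\sqrt{\omega\lambda})^2$ or $\beta=1$. Then $u_k^2\le3\beta^k$ and $a\gamma_k^2\le3\beta^{k+1}$.*

*Proof.* We have
$$4\beta-(1+\beta-a)^2=\big(a-(1-\sqrt\beta)^2\big)\big((1+\sqrt\beta)^2-a\big)\ge\tfrac34a\cdot2.$$
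Hence $1+\beta-a=2\sqrt\beta\cos\theta$ for a real $\theta$ with $\beta\sin^2\theta\ge3a/8$.

The form $w_k^2-(1+\beta-a)w_kw_{k-1}+\beta w_{k-1}^2$ is at least $w_k^2\sin^2\theta$, and each step multiplies it by $\beta$. Its initial value is $a$ for $u$ and $1$ for $\gamma$. Both claims follow. ∎

Consider one run. Put $e_k=x_k-x_*$ and $\xi_k=(\mathbf Z_k-\mathbf W)e_k$. Then
$$e_k=u_k(\mathbf W)e_0-\omega\sum_{s<k}\gamma_{k-1-s}(\mathbf W)\xi_s.$$
The $\xi_s$ are martingale differences, so all cross terms vanish in expectation. By (3) and Lemma 1, $F_k=\mathbb E\|e_k\|_{\mathbf W}^2$ satisfies
$$F_k\le3\beta^kF_0+3\omega\sum_{s<k}\beta^{k-s}F_s.$$
By induction, $F_k\le3\beta^k(1+3\omega)^kF_0$. Also $\|\mathbb Ee_k\|_{\mathbf W}^2\le3\beta^kF_0$. The first claim follows from
$$\mathbb Ef(\bar x_k)\le f(\mathbb Ex_k)+\tfrac1N\,\mathbb Ef(x_k).$$

For the stated $\omega$ we have $\sqrt{\omega\lambda}\ge\lambda/6$. Thus $(1+3\omega)^K/N\le e^{K\lambda/12}\le e^{K\sqrt{\omega\lambda}/2}$. Moreover $\beta^K\le e^{-K\sqrt{\omega\lambda}}$ and $K\sqrt{\omega\lambda}\ge\rho_1/7$. This gives the second claim. ∎

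### 3.2 Proof of the upper bound in Theorem 2

If $\rho_1\ge56$, apply Theorem 1 in every round, restarting from the current average. Each round multiplies the expected error by at most $6e^{-\rho_1/14}\le e^{-\rho_1/28}$.

Assume now that $\rho_1<56$. We use the local runs as a preconditioner. Set
$$\omega=\min\Big\{1,\frac{1+\log N}{4K}\Big\},\qquad M=\omega K^2.$$
Given a common point $y$, two rounds produce a direction $v$.

1. The workers average $NK$ stochastic gradients at $y$. Call the result $g$.
2. Each worker starts from $h_{-1}=h_0=0$ and takes $K$ heavy ball steps with $\beta=1$:
$$h_{k+1}=h_k-\omega(\mathbf Z_kh_k-g)+(h_k-h_{k-1}).$$
Here $\mathbf Z_kh_k=\nabla f_{\mathbf Z_k}(y)-\nabla f_{\mathbf Z_k}(y-h_k)$. Let $v$ be the average of $h_0,\dots,h_K$ over time and over workers.

**Lemma 2.** *There is a function $Q$ with $c\le(p+1/M)Q(p)\le C$ and $pQ(p)\le2$ on $[\lambda,1]$, and an absolute constant $A\ge1$, such that $\mathbf Q=Q(\mathbf W)$ satisfies*
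$$\mathbb Ev=\mathbf Q\nabla f(y),\qquad\mathbb E\|v\|_{\mathbf Q^{-1}}^2\le A\big(\|\nabla f(y)\|_{\mathbf Q}^2+\nu f(y)\big),\qquad\nu:=\frac M{NK}.$$

*Proof.* Condition on $g$. Write $a=\omega p=4\sin^2(\theta/2)$ with $0<\theta\le\pi/3$. For $\beta=1$,
$$u_k=\frac{\cos((k+\frac12)\theta)}{\cos(\theta/2)},\qquad\gamma_k=\frac{\sin((k+1)\theta)}{\sin\theta}.$$
We have $\mathbb Eh_k=m_k(\mathbf W)g$, where $m_k=(1-u_k)/p=\omega\sum_{s<k}\gamma_s$. Hence $\mathbb Ev=Q(\mathbf W)g$, where
$$pQ(p)=1-\frac{\sin((K+1)\theta)}{(K+1)\sin\theta}=\frac2{K+1}\sum_{j=0}^K\sin^2\frac{(K-2j)\theta}2.$$
If $K\theta\le\pi$, the last expression is of order $K^2\theta^2$. If $K\theta\ge\pi$, the middle expression lies in $[\frac12,\frac32]$. So $pQ(p)$ is of order $\min\{1,Mp\}$, which gives the bounds on $Q$.

Lemma 1 and $|\gamma_s|\le s+1$ give $|m_k|\le C\min\{1/p,M\}\le CQ$ for $k\le K$. Therefore $\|\mathbb Eh_k\|_{\mathbf W}^2\le C\|g\|_{\mathbf Q}^2$. As in Section 3.1,
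$$h_k-\mathbb Eh_k=-\omega\sum_{s<k}\gamma_{k-1-s}(\mathbf W)(\mathbf Z_s-\mathbf W)h_s,$$
and the same induction gives $\mathbb E\|h_k\|_{\mathbf W}^2\le Ce^{3\omega K}\|g\|_{\mathbf Q}^2$.

For $s<K$ we have $\omega^2\gamma_s^2/Q\le C\omega^2\gamma_s^2(p+1/M)\le C\omega$. Consequently
$$\mathbb E\|h_k-\mathbb Eh_k\|_{\mathbf Q^{-1}}^2\le C\omega Ke^{3\omega K}\|g\|_{\mathbf Q}^2\le CN\|g\|_{\mathbf Q}^2.$$
By convexity the time average obeys the same bound. Averaging over the workers divides it by $N$. So $\mathbb E[\|v\|_{\mathbf Q^{-1}}^2\mid g]\le C\|g\|_{\mathbf Q}^2$.

Finally, $\mathbf Q\preceq CM\mathbf I$ and (3) give $\mathbb E\|g\|_{\mathbf Q}^2\le\|\nabla f(y)\|_{\mathbf Q}^2+C\nu f(y)$. ∎

Choose $\mu=c\min\{1,M\lambda\}\le1$ so that $\mu\mathbf Q^{-1}\preceq\mathbf W\preceq2\mathbf Q^{-1}$. Put
$$\alpha=\min\Big\{\frac{\sqrt\mu}{2A},\frac\mu{4A\nu}\Big\},\qquad\eta=\frac{2A\alpha^2}\mu.$$
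Then $\eta\le1/(2A)$ and $\eta\nu\le\alpha/2$. Starting from $x=w=x_0$, the server iterates
$$y=\frac{x+\alpha w}{1+\alpha},\qquad x^+=y-\eta v,\qquad w^+=(1-\alpha)w+\alpha y-\frac{2\alpha}\mu v.$$

Translate so that $x_*=0$. Write $|\cdot|$ for $\|\cdot\|_{\mathbf Q^{-1}}$ and let $\Phi=f(x)+\frac\mu4|w|^2$. Then
$$\mathbb Ef(x^+)\le f(y)-\eta\|\nabla f(y)\|_{\mathbf Q}^2+\eta^2\,\mathbb E|v|^2,$$
$$\tfrac\mu4\mathbb E|w^+|^2\le\tfrac\mu4\big((1-\alpha)|w|^2+\alpha|y|^2\big)-\alpha\nabla f(y)^\top\big((1-\alpha)w+\alpha y\big)+\tfrac\eta{2A}\mathbb E|v|^2.$$
Since $\alpha(w-y)=y-x$ and $\nabla f(y)^\top y=2f(y)$, convexity bounds the middle term of the second line by
$$-2\alpha f(y)+(1-\alpha)\big(f(x)-f(y)\big).$$
Also $\frac\mu4|y|^2\le\frac12f(y)$ and $\eta^2+\frac\eta{2A}\le\frac\eta A$. Adding the two lines and using Lemma 2 gives
$$\mathbb E\Phi^+\le(1-\alpha)\Phi-(\alpha/2-\eta\nu)f(y)\le(1-\alpha)\Phi.$$
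After $R$ rounds, therefore, $\mathbb Ef(x)\le\frac32e^{-\alpha\lfloor R/2\rfloor}f(x_0)$.

It remains to compare $\alpha$ with $\rho$. The assumption $\rho_1<56$ implies $K\lambda\le C$ and $M\lambda\le C$. Thus $\mu$ is of order $M\lambda$, and $\sqrt{M\lambda}\ge c\rho_1$. Hence $\alpha\ge c\min\{\sqrt{M\lambda},NK\lambda\}\ge c\rho$. ∎

### 3.3 A scalar lower bound

Index the $n=NKR$ samples by $j$. Write $i\prec j$ if sample $i$ belongs to an earlier round than $j$, or is drawn earlier by the same worker. A *chain* is a totally ordered set of samples. In each round, a chain uses at most one worker.

Call $\varphi:\{0,1\}^n\to\mathbb R$ *admissible* if
$$\varphi(b)=1+\sum_{\text{chains }\Gamma\ne\emptyset}c_\Gamma\prod_{j\in\Gamma}b_j.$$
Let $\mathbb E_p$ denote expectation over independent Bernoulli($p$) bits, and define
$$\mathcal V:=\inf_{\varphi\text{ admissible}}\ \max_{p\in[\lambda,1]}\mathbb E_p[\varphi^2].$$

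We use the Green functions, with pole at infinity, of the complements of $[0,1]$ and $[\lambda,1]$:
$$G_0(z)=\operatorname{arcosh}\big(|z|+|1-z|\big),\qquad G_\lambda(z)=\operatorname{arcosh}\frac{|z-\lambda|+|1-z|}{1-\lambda}.$$
Here $G_\lambda(0)=\psi_\lambda$. The difference $G_\lambda-G_0$ is bounded and harmonic off $[0,1]$. The maximum principle gives
$$G_0\le G_\lambda\le G_0+\psi_\lambda.\tag{4}$$

**Lemma 3.** *We have $\mathcal V\ge(1-\lambda)^{NKR}$. For every $t\ge\sqrt{8\lambda}$ we also have*
$$\log\frac1{\mathcal V}\le R\,\psi_\lambda\,\frac{\log N+2K\log\cosh t}t.\tag{5}$$

*Proof.* The first bound holds because $\varphi(0)=1$.

For the second, let $\varphi$ be admissible and put $\varepsilon^2=\max_p\mathbb E_p[\varphi^2]$. The polynomial
$$P(z)=1+\sum_\Gamma c_\Gamma z^{|\Gamma|}$$
satisfies $P(p)=\mathbb E_p\varphi$. So $P(0)=1$ and $|P|\le\varepsilon$ on $[\lambda,1]$.

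We now bound $P$ on the ellipse $|z|+|1-z|=s:=\cosh t$. For $z$ on this ellipse, take $p=|z|/s<1$. Since $|z|\ge(s-1)/2$ and $s\ge1+4\lambda\ge1/(1-2\lambda)$, we have $p\ge\lambda$.

For worker $m$ in round $r$, form the complex likelihood ratio of its $K$ bits:
$$L_{r,m}=\prod_j\Big(\frac zp\Big)^{b_j}\Big(\frac{1-z}{1-p}\Big)^{1-b_j}.$$
These variables are independent and have mean 1. Moreover
$$\mathbb E_p|L_{r,m}|^2=\Big(\frac{|z|^2}p+\frac{|1-z|^2}{1-p}\Big)^K=s^{2K}.$$
Define
$$L=\prod_{r=1}^R\Big(1+\sum_{m=1}^N(L_{r,m}-1)\Big).$$

Let $\Gamma$ be a chain. In each round, the terms $L_{r,m}-1$ of the workers that $\Gamma$ does not use have mean zero and are independent of the bits in $\Gamma$. At most one worker remains, so
$$\mathbb E_p\Big[L\prod_{j\in\Gamma}b_j\Big]=z^{|\Gamma|}.$$
Thus $P(z)=\mathbb E_p[L\varphi]$. By the Cauchy–Schwarz inequality,
$$|P(z)|^2\le\varepsilon^2\big(1+N(s^{2K}-1)\big)^R\le\varepsilon^2(Ns^{2K})^R.$$

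Put $B=R(\log N+2K\log s)/(2t)$. Consider $\log|P/\varepsilon|-BG_\lambda$ on the interior of the ellipse with $[\lambda,1]$ removed. It is subharmonic there. It is nonpositive on $[\lambda,1]$. It is nonpositive on the ellipse too, because there $G_\lambda\ge G_0=t$. By the maximum principle it is nonpositive at $z=0$. Hence $\log(1/\varepsilon)\le B\psi_\lambda$, which is (5). ∎

### 3.4 From the scalar bound to all algorithms

**Lemma 4.** *$\mathcal E\ge\mathcal V$, even when the problems are restricted to orthogonal $\mathbf A$ and sketches that select random subsets of rows.*

*Proof.* **The instance.** The quantity $\int\mathbb E_p[\varphi^2]\,d\pi(p)$ is convex in $\varphi$ and linear in the probability measure $\pi$ on $[\lambda,1]$. By Sion's minimax theorem, some $\pi$ makes it at least $\mathcal V$ for every admissible $\varphi$. Only finitely many moments of $\pi$ matter, so we may take $\pi$ to have finite support. Moving an atom from $1$ to $1-\delta$ loses at most a factor $(1-\delta)^n$.

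Thus, for any $\mathcal V'<\mathcal V$, there are $p_1,\dots,p_\ell\in[\lambda,1)$ and positive weights $\pi_1,\dots,\pi_\ell$ summing to one such that
$$\sum_s\pi_s\,\mathbb E_{p_s}[\varphi^2]\ge\mathcal V'\quad\text{for all admissible }\varphi.\tag{6}$$

Take $d=\ell m$ coordinates, with $m$ in each class $s$. Define a vector $b$ and a diagonal matrix $\mathbf\Lambda$ by setting, in class $s$,
$$b_i=\sqrt{\pi_s/(p_sm)},\qquad\mathbf\Lambda_{ii}=p_s.$$
Let $\mathbf A$ be a Haar orthogonal matrix and consider $\mathbf Ax=b$ with $x_0=0$. The sketch includes row $i$ independently with probability $\mathbf\Lambda_{ii}$. Then $\mathbf Z_j=\mathbf A^\top\mathbf B_j\mathbf A$, where $\mathbf B_j$ is diagonal with independent Bernoulli entries. The problem belongs to $\mathcal P(\lambda)$.

Fix an algorithm and let $m\to\infty$. Below, $o(1)$ and $\mathcal O(1)$ are meant in probability. We use rotated coordinates, in which a query $x$ becomes $\mathbf Ax$ and its answer becomes $\mathbf B_j(\mathbf Ax-b)$.

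The *type* of a coordinate is its class together with its $n$ bits. Let $\mathbf\Pi$ be the orthogonal projection onto the vectors that are constant on each type. It has rank at most $\ell2^n$, fixes $b$, and commutes with $\mathbf\Lambda$ and every $\mathbf B_j$. By the law of large numbers, each type occurs with $1+o(1)$ times its expected frequency.

Let $J$ be a set of samples that is closed under predecessors. Define:

- $V_J$, the span of the rotated queries and answers of the samples in $J$;
- $Y_J$, the span of the vectors $\prod_{j\in\Gamma}\mathbf B_j\,b$ over nonempty chains $\Gamma\subseteq J$.

Call a random subspace *$J$-good* if, uniformly over its unit vectors $v$,
$$\|v\|_\infty+\operatorname{dist}(\mathbf\Pi v,Y_J)=o(1).$$

**Step 1.** *If $V_J$ is $J$-good, it remains so after adjoining $\mathbf Ax$ for at most $q$ vectors $x$ computed from the answers in $J$.*

Condition on all bits and on the algorithm's randomness. The queries and answers in $J$ can then be generated by adaptive products with $\mathbf A$ and $\mathbf A^\top$. Given these products, $\mathbf A$ is uniform among the orthogonal matrices consistent with them.

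Orthonormalize the new vectors $x$ against the span of the old queries and answers. Each resulting vector is mapped by $\mathbf A$ to a uniform unit vector of $V_J^\perp$. Since $V_J$ has bounded dimension, such a vector has sup norm $o(1)$, and its image under $\mathbf\Pi$ has norm $o(1)$. This proves Step 1.

**Step 2.** *Every $V_J$ is $J$-good.*

We use induction on $|J|$. Let $j$ be maximal in $J$. Put $J'=J\setminus\{j\}$ and $J''=\{i:i\prec j\}$, and let $X$ be the span of the rotated queries of sample $j$. By induction and Step 1, $V'=V_{J'}+X$ is $J'$-good and $X$ is $J''$-good. With $U=X+\mathbb Rb$, we have $V_J\subseteq V'+\mathbf B_jU$.

Every vector of $Y_J$ vanishes on the coordinates whose bits are all zero. So, with probability tending to one, $\operatorname{dist}(b,Y_J)\ge\delta_1$ for a fixed $\delta_1>0$. For $w=v+\sigma b$ with $v\in X$,
$$\|w\|\ge\|\mathbf\Pi w\|\ge\delta_1|\sigma|-o(1)\|v\|.$$
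Hence $\|v\|+|\sigma|=\mathcal O(\|w\|)$. Since $\|b\|_\infty\to0$ and $\mathbf B_j(Y_{J''}+\mathbb Rb)\subseteq Y_J$, it follows that, uniformly over $w\in U$,
$$\|w\|_\infty+\operatorname{dist}(\mathbf\Pi\mathbf B_jw,Y_J)=o(1)\|w\|.\tag{7}$$

We must still exclude cancellation between $V'$ and $\mathbf B_jU$, which could magnify these small errors. The randomness of $\mathbf B_j$ prevents it. This matrix is independent of $V'$ and $U$, and for fixed $w$ and a fixed unit vector $u$,
$$\mathbb E\big(u^\top(\mathbf B_j-\mathbf\Lambda)w\big)^2\le\|w\|_\infty^2.$$
Apply this to orthonormal bases of $V'+\mathbf\Lambda U$ and of $U$, both of bounded dimension. The projection of $(\mathbf B_j-\mathbf\Lambda)w$ onto $V'+\mathbf\Lambda U$ then has norm $o(1)\|w\|$, uniformly over $w\in U$.

On the other hand, $\|(\mathbf B_j-\mathbf\Lambda)w\|\ge\delta_2\|w\|$, where $\delta_2=\min_s\min\{p_s,1-p_s\}>0$. Therefore
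$$\operatorname{dist}(\mathbf B_jw,V')\ge(\delta_2-o(1))\|w\|.$$
So $\|v'\|+\|w\|=\mathcal O(\|v'+\mathbf B_jw\|)$ for all $v'\in V'$ and $w\in U$. Together with (7) and the goodness of $V'$, this proves Step 2.

**Step 3.** Let $J$ contain all samples, and put $e=b-\mathbf A\hat x$. By Steps 1 and 2, $\mathbf\Pi e$ lies within $o(1)(\|e\|+1)$ of $b+Y_J$.

A vector in $b+Y_J$ has $i$-th entry $b_i\varphi(\text{bits of }i)$ for some admissible $\varphi$. By (6) and the type frequencies, its squared $\mathbf\Lambda$-norm is at least $(1-o(1))\mathcal V'$, uniformly in $\varphi$. Since $\|\mathbf\Pi e\|_{\mathbf\Lambda}\le\|e\|_{\mathbf\Lambda}$, $\|e\|\le\lambda^{-1/2}\|e\|_{\mathbf\Lambda}$ and $\|b\|_{\mathbf\Lambda}=1$, we get
$$f(\hat x)/f(x_0)=\|e\|_{\mathbf\Lambda}^2\ge\mathcal V'-o(1).$$
Take expectations, fix a worst $\mathbf A$, and let $m\to\infty$ and then $\mathcal V'\uparrow\mathcal V$. ∎

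**Proof of the lower bound in Theorem 2.** We have $\psi_\lambda\le2.2\sqrt\lambda$ and $\log\cosh t\le\min\{t,t^2/2\}$. Lemmas 3 and 4 give three upper bounds on $R^{-1}\log(1/\mathcal E)$.

- The first part of Lemma 3 gives $2NK\lambda$.
- Letting $t\to\infty$ in (5) gives $2K\psi_\lambda\le5K\sqrt\lambda$.
- Taking $t=\max\{\sqrt{(\log N)/K},\sqrt{8\lambda}\}$ in (5) gives $7(K\lambda+\sqrt{K\lambda\log N})$.

The smallest of the three is at most $7\rho$. ∎

### 3.5 Proof of Theorem 3

**(i)** For $D<K$, take $t=\operatorname{artanh}(D/K)\ge\sqrt{8\lambda}$. This $t$ attains the supremum defining $I(D/K)$. The hypothesis therefore reads $\log N+2K\log\cosh t\le2Dt$, and (5) and Lemma 4 give the claim. For $D=K$, let $t\to\infty$.

**(ii)** We estimate a Chebyshev polynomial of degree $D$ without bias from $K$ samples. Let $T_D$ be the Chebyshev polynomial of the first kind, and define $S$ and its coefficients $\sigma_j$ by
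$$S(p)=T_D\Big(\frac{1+\lambda-2p}{1-\lambda}\Big)=\sum_{j=0}^K\sigma_j\binom Kjp^j(1-p)^{K-j}.$$
Then $|S|\le1$ on $[\lambda,1]$, and $\sigma_0=\cosh(D\psi_\lambda)$.

*The coefficients.* We have $|S|\le e^{DG_\lambda}$ on $\mathbb C$. By (4) and the definition of $I$,
$$\frac{|S(z)|}{(|z|+|1-z|)^K}\le H:=e^{D\psi_\lambda+KI(D/K)}.$$
Substituting $z=w/(1+w)$ gives
$$\Big|\sum_j\sigma_j\binom Kjw^j\Big|\le H(1+|w|)^K.$$
For $0<j<K$, apply Cauchy's estimate on the circle $|w|=j/(K-j)$. The Binomial$(K,j/K)$ distribution has mass at least $1/(K+1)$ at its mode $j$, so
$$|\sigma_j|\le(K+1)H.$$
The same bound holds for $\sigma_0=S(0)$ and $\sigma_K=S(1)$.

*The local method.* Let a worker start at $x$, with error $e=x-x_*$. Define vectors $h^{(j)}$ by
$$\sum_{j=0}^K\zeta^jh^{(j)}=\mathbf Y_K(\zeta)\cdots\mathbf Y_1(\zeta)\,e,\qquad\mathbf Y_k(\zeta)=\mathbf I-(1-\zeta)\mathbf Z_k.$$
The $k$-th sample performs the simultaneous updates
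$$h^{(j)}\leftarrow h^{(j)}-\mathbf Z_kh^{(j)}+\mathbf Z_kh^{(j-1)},\qquad h^{(-1)}=0.$$
The vector $h^{(0)}$ is the error of an SGD iterate $x^{(0)}$ with unit stepsize. The other vectors are known to the worker. All updates can be computed from gradients at $x^{(0)}$ and at the points $x^{(0)}+h^{(j)}$, $j\ge1$.

The worker returns $x^{(0)}+\sum_{j\ge1}(\sigma_j/\sigma_0)h^{(j)}$. The error of this point, multiplied by $\sigma_0$, is $\sum_j\sigma_jh^{(j)}$. Its mean is $S(\mathbf W)e$.

For $|\zeta|=1$, each $\mathbf Y_k$ is a contraction. The mean $\bar{\mathbf Y}=\mathbb E\mathbf Y_k$ is a contraction that commutes with $\mathbf W$. In the identity
$$\mathbf Y_K\cdots\mathbf Y_1e-\bar{\mathbf Y}^Ke=\sum_{k=1}^K\mathbf Y_K\cdots\mathbf Y_{k+1}(\mathbf Y_k-\bar{\mathbf Y})\bar{\mathbf Y}^{k-1}e,$$
the summands are uncorrelated. By (3), each has second moment at most $4\|e\|_{\mathbf W}^2$. Parseval's identity then gives
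$$\sum_j\mathbb E\|h^{(j)}-\mathbb Eh^{(j)}\|^2\le4K\|e\|_{\mathbf W}^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\Big\|\sum_j\sigma_jh^{(j)}-S(\mathbf W)e\Big\|^2\le V\|e\|_{\mathbf W}^2,\qquad V:=4(K+1)^4H^2.$$

*The server.* Let $\bar x_r$ be the average of the points returned when all workers start at $x_r$. Put $\tau_r=\cosh(rD\psi_\lambda)$ and set
$$x_1=\bar x_0,\qquad x_{r+1}=\frac{2\sigma_0\tau_r\bar x_r-\tau_{r-1}x_{r-1}}{\tau_{r+1}}.$$
The coefficients sum to one, because $2\sigma_0\tau_r=\tau_{r+1}+\tau_{r-1}$. The scaled errors $e_r=\tau_r(x_r-x_*)$ satisfy
$$e_1=S(\mathbf W)e_0+\xi_0,\qquad e_{r+1}=2S(\mathbf W)e_r-e_{r-1}+2\xi_r.$$
Here the $\xi_r$ are martingale differences with conditional second moments at most $(V/N)\|e_r\|_{\mathbf W}^2$.

On $[-1,1]$, the Chebyshev polynomials of the first and second kinds of degree $k$ are bounded by $1$ and $k+1$, respectively. So for $r\le R$, the quantities $F_r=\mathbb E\|e_r\|_{\mathbf W}^2$ satisfy
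$$F_r\le F_0+\frac{4R^2V}N\sum_{s<r}F_s.$$
The hypothesis of (ii) says that $N\ge8R^3V$. Induction gives $F_r\le2F_0$ for all $r\le R$. Hence $\mathbb Ef(x_R)\le2f(x_0)/\tau_R^2$. ∎
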